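# Slice Recovery with Heavy Tails: How Many Moments Does Side Information Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Farias and Li showed that side information can reduce the error in recovering one slice of a low slice rank tensor at a rate linear in the number of slices $n$. Their guarantee assumes independent, balanced noise with six bounded moments. We ask how far these assumptions can be weakened. For tensors with bounded entries and independent, possibly unbalanced noise with $p\in(1,2]$ bounded moments, we determine the minimax slice error up to constant factors. The result holds when the tensor's learning rate lies between an explicit threshold and a small constant.

In this range, two moments suffice for the linear rate and no smaller number does. Let $\alpha=2(p-1)/p$. The error averaged over slices can be made to decay like $n^{-\alpha}$, as is usual with heavy tails. But even at a constant learning rate, the error on a single slice cannot decay faster than $n^{-\alpha^2}$, over a range of $n$ that is polynomially long for moderate ranks. Our matching estimator takes the problem parameters as input and includes an exhaustive search. A polynomial-time version loses at most a logarithmic factor.

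**Keywords:** side information; tensor recovery; slice recovery; heavy tails; minimax lower bounds

## 1. Introduction

Consider a retailer who wants to estimate how much each customer will spend on each product, using spending records together with records of other interactions, such as time spent browsing. Most entries of such records are zero, and a few are very large. The large entries cannot be discarded as outliers, because they carry the mean that the retailer wants to know. How much is side information worth when it arrives in this form?

Farias and Li (2019) give a framework for the question. They model $n$ types of interaction between $m$ customers and $m$ products as matrices, or *slices*, that share $r$-dimensional row and column spaces. They recover every slice with mean-squared error

$$O\left(\frac{r^2}{m^2}+\frac{r^2}{\gamma^2mn}\right),\tag{1}$$

where the *learning rate* $\gamma$ measures the strength of the weakest latent direction. They also prove a lower bound of order $r^2/m^2+r/(mn)$. Their noise terms need not be identically distributed. For (1), however, they must have bounded sixth moments and be *balanced*: every customer has the same total noise variance, as does every product.

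Read together, these bounds suggest that $n$ slices reduce the error by a factor of $n$, and that one chosen slice is about as easy to recover as the average slice. We show that both conclusions hold with two moments and fail with fewer.

### 1.1. Our Approach and Contributions

Let the noise have $p\in(1,2]$ bounded moments, and put $\alpha=2(p-1)/p$.

**A lower bound with a new exponent:** Fix a small constant $\gamma$, and let $r$ be smaller than $m$ by a polylogarithmic factor. For $n\le\min(r^{1/\alpha},m/r)$, we show that in the worst case every estimator has a slice with error at least of order

$$(r/m)^\alpha\,n^{-\alpha^2}.$$

In the same setting, an average error of order $(r/m)^\alpha n^{-\alpha}$ is achievable. For $p=3/2$, the two rates of decay are $n^{-4/9}$ and $n^{-2/3}$.

**The minimax rate:** Our full lower bound tracks $m,n,r$ and $\gamma$. We match it up to constants under a lower bound on $\gamma$ (Assumption 1). For $p\ge4/3$, the assumption asks only that $\gamma$ exceed $r/m$ by a polylogarithmic factor. Farias and Li regard $r/m$ as the smallest learning rate of interest.

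**Two moments suffice:** At $p=2$, under the same assumption, our upper bound replaces the second term of (1) by $r/(\gamma mn)$. It needs neither balance nor higher moments.

### 1.2. Related Work

**Shared subspaces:** Zhang and Xia (2018) give optimal rates for tensor denoising under Gaussian noise. Agterberg and Zhang (2024) treat heteroskedastic sub-Gaussian noise. Agterberg (2026) finds statistical and computational limits for a subspace common to many symmetric matrices, again with sub-Gaussian noise. Bordino et al. (2026) estimate linear functionals of a single layer of a multilayer panel.

**Heavy tails:** The exponent $\alpha$ is classical for a scalar mean (Bubeck et al. 2013, Devroye et al. 2016). It also governs regression (Sun et al. 2020) and low-rank matrix recovery (Yu et al. 2024). For tensors, Auddy and Yuan (2022) study rank-one signals under heavy-tailed noise, and Shen and Xia (2023) study robust Tucker decomposition. We know of no earlier minimax rate for a single slice under infinite variance, and of no earlier appearance of $\alpha^2$ in this literature.

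**Techniques we borrow:** Hiding a mean in a rare large value is the device behind the scalar lower bound of Devroye et al. Our version resembles the magnitude-dependent sampling of Achlioptas and McSherry (2007). The estimator uses diagonal deletion (see Cai et al. 2021), a refinement step in the spirit of Zhang and Xia (2018), row and column splitting as in Owen and Perry (2009), and minimum-distance fitting as in Yatracos (1985).

## 2. Model and Problem

We observe $X=M+\epsilon\in\mathbb R^{m\times m\times n}$, with slices $X^k=M^k+\epsilon^k$. The unfoldings of $M$ are $M_{(1)}=[M^1,\dots,M^n]$ and $M_{(2)}=[M^{1\top},\dots,M^{n\top}]$. Following Farias and Li, the *slice rank* is the larger of their two ranks. A tensor of slice rank $r$ has *learning rate*

$$\gamma_M=\frac r{m^2n}\min\left\{\sigma_r^2(M_{(1)}),\ \sigma_r^2(M_{(2)})\right\}.$$

**Definition 1.** *Fix $p\in(1,2]$, $K>0$ and $\gamma\in(0,1]$. An instance is* admissible *if:*

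1. *$M$ has entries in $[-1,1]$, slice rank $r$, and $\gamma_M\ge\gamma$;*
2. *the entries of $\epsilon$ are independent and mean-zero, with $\mathsf E|\epsilon^k_{ij}|^p\le K^p$.*

As with Bernoulli data, the noise laws may vary across entries and depend on $M$. Our lower bound uses this freedom. The two losses are

$$\mathrm{MSE}(\hat M)=\frac1{m^2n}\sum_k\mathsf E\|\hat M^k-M^k\|_F^2,\qquad \mathrm{SMSE}(\hat M)=\max_k\frac1{m^2}\mathsf E\|\hat M^k-M^k\|_F^2 .$$

Our problem is to find the order of $\mathcal R=\inf_{\hat M}\sup\mathrm{SMSE}(\hat M)$, where the supremum is over admissible instances. Estimators may be randomized and may know $p,K,r,\gamma$.

Throughout, $m\ge8$ and

$$\alpha=\frac{2(p-1)}p,\qquad\kappa=\frac2\alpha=\frac p{p-1},\qquad\ell=\log(mn).$$

The constants $c,C$ depend only on $p$ and $K$, and may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm.

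The average error gives a benchmark. Its proof is in Appendix B.

**Proposition 1.** *There is an estimator which, on every admissible instance, satisfies*

$$\mathrm{MSE}(\hat M)\le C\left(\frac{r^2}{m^2}+\frac r{mn}\right)^\alpha .$$

## 3. A Lower Bound

For $s\in\{1,\dots,r\}$, define

$$\pi_s=\left(\frac{\gamma s}r\right)^{1/\alpha},\qquad h(s)=\frac1{n\pi_s}\left(1+\frac{rs}{m^2\pi_s}\right),\qquad\phi(s)=\frac sm\min\{1,h(s)\},$$

and let

$$\Phi=\frac{r^2}{m^2}+\max_{1\le s\le r}\phi(s).$$

**Theorem 1.** *There are $c,\gamma_0>0$, depending only on $p$ and $K$, such that if $\gamma\le\gamma_0$ and $r\le m/\ell^{1/\alpha}$, then $\mathcal R\ge c\,\Phi^\alpha$.*

The proof is in Appendix A. The terms have the following informal meaning.

1. **Heavy tails act as missing data.** Noise can replace a small entry $w$ by zero, except with probability about $|w|^\kappa$, while preserving its mean and keeping $p$ moments bounded.

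2. **A few latent directions can be singled out.** Suppose $s$ directions are as weak as the learning rate allows. They contribute entries of squared size $\gamma s/r$ to the side slices, so only a fraction $\pi_s$ of these entries need be visible. The target slice can meanwhile place a constant share of its energy on those same directions. For learning them, all the side slices together are worth about $n\pi_s$ copies of the target.

3. **The exponent $\alpha$ enters twice.** Side information is of no help when $n\pi_s\le1$, that is, when $s\le r/(\gamma n^\alpha)$. We must then recover a rank-$s$ matrix from one slice, at cost $(s/m)^\alpha$. The largest such $s$ gives $n^{-\alpha^2}$.

4. **A slice can be too sparse to interpret.** In each side slice, the $s$ directions have $rs$ unknown coefficients and about $m^2\pi_s$ visible entries. The second term of $h(s)$ is the price paid when the coefficients outnumber the entries.

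## 4. An Algorithm for Slice Recovery

The lower bound suggests that we should allow the side slices to miss a few latent directions, and learn those from the target slice.

Let $s$ be the smallest integer in $\{1,\dots,r\}$ with $h(s)\le1$, and set $q=10(s-1)$. Write $X[\pi]$ for $X$ with every entry clipped to $[-\pi^{-1/p},\pi^{-1/p}]$. We use two clipped copies of the data,

$$Y=X[\eta^\kappa\pi_s],\qquad Y'=X[\phi(s)\pi_s],$$

where $\eta$ is a small constant depending on $p$ and $K$. We also use a routine $\mathrm{Fit}(x,\mathcal F)$, defined in Appendix B, which selects an element of $\mathcal F$ that agrees with robust estimates of linear functionals of $\mathsf Ex$.

Assign each customer and each product independently and uniformly to one of three groups. Let $X^k_{ab}$ be the block of slice $k$ with customer group $a$ and product group $b$. We describe the estimate of block $(1,1)$. The other eight blocks are estimated by relabeling the groups.

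**Algorithm 1**

1. *Rough subspaces.* Let $P$ project onto the top $r$ eigenvectors of $\sum_kY^k_{23}Y^{k\top}_{23}$ with its diagonal set to zero. Define $Q$ in the same way from $\sum_kY^{k\top}_{32}Y^k_{32}$.
2. *Refined subspaces.* Put $W^k=PY^k_{22}Q$. Let $\hat U$ be the column space of $\sum_kY'^k_{12}W^{k\top}$, and $\hat V$ that of $\sum_kY'^{k\top}_{21}W^k$.
3. *Projection with a correction.* For each $k$, output $\mathrm{Fit}(X^k_{11},\mathcal F)$ clipped to $[-1,1]$, where
$$\mathcal F=\{P_{\hat U}AP_{\hat V}+R:\ A\text{ arbitrary},\ \operatorname{rank}R\le q\}.$$

Here $P_{\hat U}$ and $P_{\hat V}$ are orthogonal projectors, each of rank at most $r$. If no $s$ has $h(s)\le1$, we skip the first two steps and take $\hat U=\hat V=\{0\}$ and $q=r$.

**A polynomial-time version:** Only Fit is expensive. To replace it, clip $X^k_{11}$ using

$$\pi=\frac{r^2+m(q+\ell)\mathbf 1_{q>0}}{m^2}$$

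and call the result $A$. Output $P_{\hat U}AP_{\hat V}$ plus the best rank-$q$ approximation of $A-P_{\hat U}AP_{\hat V}$, again clipped to $[-1,1]$.

## 5. Recovery Guarantees

**Assumption 1.** $\gamma\ge\left(r\ell^{5/\alpha}/m\right)^{\min(1,2\alpha)}$.

Since $\gamma\le1$, this implies the rank condition of Theorem 1.

**Theorem 2.** *Under Assumption 1, Algorithm 1 has $\mathrm{SMSE}\le C\Phi^\alpha$ on every admissible instance. Hence $\mathcal R\asymp\Phi^\alpha$ if also $\gamma\le\gamma_0$.*

*Under the same assumption, the polynomial-time version has $\mathrm{SMSE}\le C\ell^\alpha\Phi^\alpha$. The factor $\ell^\alpha$ can be dropped unless $0<q<\ell$.*

The rate often has a closed form.

**Corollary 1.** *Suppose Assumption 1 holds, $\gamma\le\gamma_0$, and $p\ge3/2$. Then*

$$\mathcal R\asymp\left(\frac{r^2}{m^2}\right)^\alpha+\min\left\{\left(\frac rm\right)^\alpha,\ \left(\frac r{\gamma mn^\alpha}\right)^\alpha,\ \frac r{\gamma(mn)^\alpha}\right\}.\tag{2}$$

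*The same holds for $p\ge6/5$ if the constants may also depend on $\gamma$. The lower bound in (2) holds for every $p\in(1,2]$ under the hypotheses of Theorem 1.*

The proofs are in Appendices C and D. We note three consequences.

1. **Finite variance.** At $p=2$, the rate is $r^2/m^2+\min\{r/m,\ r/(\gamma mn)\}$. The upper bound applies in particular to noise with six moments. At constant $\gamma$, under Assumption 1, it closes the factor-$r$ gap between the bounds of Farias and Li.

2. **One slice versus the average.** Let $p<2$, fix $\gamma\le\gamma_0$, and suppose $r\le m/\ell^{1/\alpha}$ and $n\le\min(r^{1/\alpha},m/r)$. Then $\mathcal R$ exceeds the bound of Proposition 1 by a factor of order at least $n^{\alpha(1-\alpha)}$. This can be as large as $r^{1-\alpha}$.

3. **The closed form can fail.** Let $p<6/5$, fix $\gamma\le\gamma_0$, and take $m^{2\alpha/(1+\alpha)}\ll r\ll\sqrt m$ and $n\asymp r^{1+2/\alpha}/m^2$. Then $h(1)\asymp1$, so $\mathcal R$ is at least of order $m^{-\alpha}$. The right side of (2) is $o(m^{-\alpha})$. The second term of $h$ is therefore needed, and the threshold $6/5$ is sharp.

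## 6. Conclusion

For the learning rates covered here, the linear benefit of side information needs exactly two moments and does not need balanced noise. With fewer moments, noise can hide the latent directions that matter to one slice, and that slice becomes polynomially harder to recover than the average one.

Three questions remain open:

1. **Adaptation:** Can the rate be attained without knowing $p$ and $\gamma$?
2. **Small learning rates:** What is the rate when Assumption 1 fails?
3. **Computation:** Can the logarithm in the polynomial-time guarantee be removed when $0<q<\ell$?

## A. Proof of Theorem 1

We construct noise whose $L^p$ norm is at most an absolute constant $K_0$. For $K<K_0$, multiply the construction by $K/K_0$. This changes $\gamma$, $\Phi$ and the risk only by constant factors.

### A.1. Tools

Write $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. It is at most 2 and is subadditive over independent coordinates. Total variation distance is at most $d$.

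We use Assouad's method in the following form.

**Lemma 1.** *Consider a random instance built from uniform bits $\omega\in\{\pm1\}^J$ and independent auxiliary variables. Suppose that:*

1. *the instance is admissible with probability at least $0.99$;*
2. *$M^1$ depends only on $\omega$, and $\|M^1(\omega)-M^1(\omega')\|_F^2=4w\,\mathrm{Ham}(\omega,\omega')$, where $\mathrm{Ham}$ is Hamming distance;*
3. *every guess of any one bit from the data errs with probability at least $1/4$.*

*Then $\mathcal R\ge wJ/(5m^2)$.*

*Proof.* Let $M^1(\hat\omega)$ be the vertex nearest to $\hat M^1$. Then $\|\hat M^1-M^1\|_F^2\ge w\,\mathrm{Ham}(\hat\omega,\omega)$. The expected Hamming distance is at least $J/4$, and inadmissible instances contribute at most $J/100$ to it. ∎

To check condition 3, we may reveal the other bits and any auxiliary variables. It then suffices that the two conditional laws of the data satisfy $\mathsf Ed^2\le1/4$.

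Let $\psi(w)=\min(1/2,|w|^\kappa)$. Define the random map

$$\Psi(w)=\begin{cases}w/\psi(w)&\text{with probability }\psi(w),\\0&\text{otherwise.}\end{cases}$$

Then $\mathsf E\Psi(w)=w$ and $\mathsf E|\Psi(w)|^p\le1+2|w|^p$. All applications of $\Psi$ below use independent randomness.

**Lemma 2.** *Let $\mathcal L_y$ be the law of $\Psi(y+\beta z)$, where $z$ is standard normal and $\beta>0$. Then*

$$d^2(\mathcal L_y,\mathcal L_{y'})\le C\,\frac{(y-y')^2}{\beta^2}\,(|y|+|y'|+\beta)^\kappa .$$

*Proof.* Consider the experiment that reveals $w=y+\beta z$ with probability $\psi(w)$, and otherwise reveals nothing. It is at least as informative. Let $f_y$ be the density of $w$. Differentiating $\sqrt{f_y}$ in $y$ and applying Cauchy–Schwarz, the revealed part contributes

$$I=\int\psi\,\bigl(\sqrt{f_y}-\sqrt{f_{y'}}\bigr)^2\le\frac{(y-y')^2}{4\beta^2}\sup_{t\in[y,y']}\mathsf E\bigl[\psi(t+\beta z)z^2\bigr].$$

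Let $a,a'\le1/2$ be the two probabilities of revealing. The remaining atom contributes $(\sqrt{1-a}-\sqrt{1-a'})^2\le(\sqrt a-\sqrt{a'})^2\le I$. Now use $\psi(w)\le|w|^\kappa$. ∎

**Lemma 3.** *For probability laws $A_\pm$ and $B_\pm$, put $P_\pm=\frac12(A_\pm\otimes B_++A_\mp\otimes B_-)$. Then*

$$d^2(P_+,P_-)\le2\,d^2(A_+,A_-)\,d^2(B_+,B_-).$$

*Proof.* Write $A_\pm=(1\pm f)\bar A$ and $B_\pm=(1\pm g)\bar B$, where $\bar A$ and $\bar B$ are the averages. Then $P_\pm=(1\pm fg)\,\bar A\otimes\bar B$. Apply $t^2\le(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ for $|t|\le1$. ∎

Finally, let $H$ be the scaled $r\times r$ Hartley matrix,

$$H_{ab}=\tfrac13\bigl[\cos(2\pi ab/r)+\sin(2\pi ab/r)\bigr].$$

It satisfies $|H_{ab}|\le1/2$ and $HH^\top=(r/9)I$. When we divide rows or columns into groups below, any leftovers are set to zero.

### A.2. The Term $r^2/m^2$

Divide the rows and the columns into $r$ groups of size $\lfloor m/r\rfloor$, and make every slice constant on blocks. The block values are $H+\delta\omega$ in slice 1 and $H$ in the other slices. Here $\omega\in\{\pm1\}^{r\times r}$ and $\delta^\kappa=c_1r^2/m^2$, for a small constant $c_1$.

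With probability $0.99$ we have $\|\omega\|\le C\sqrt r$. Then $\sigma_r(H+\delta\omega)\ge\sqrt r/6$, and so $\gamma_M\ge1/144$.

Each entry in block $(a,b)$ of slice 1 is observed as $H_{ab}+\Psi(\delta\omega_{ab})$. The other slices are noiseless. With probability at least $1-c_1$, a block shows nothing about its bit. Lemma 1 gives $\mathcal R\ge c\delta^2\ge c(r^2/m^2)^\alpha$.

### A.3. The Term $\phi(s)$

Replacing $s$ by $\max(1,\lfloor s/2\rfloor)$ changes $\phi(s)$ by at most a constant factor. We may therefore assume that $s\le r/2$ or $s=r=1$. Set

$$\mu^2=C_0\gamma s/r,\qquad\delta^\kappa=c_1\phi(s).$$

We choose $C_0$ large, and then $\gamma_0$ and $c_1$ small. In particular, $\mu\le1/2$ and $\delta\le1$.

**The tensor.** There are $r$ column groups of size $\lfloor m/r\rfloor$. Row groups $1,\dots,s$, the *top* groups, have size $\lfloor m/(2s)\rfloor$. Row groups $s+1,\dots,r$ have size $\lfloor m/(2r)\rfloor$.

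A row $i$ in group $a$ has a feature vector $u_i\in\mathbb R^r$. For a top row, $u_i=e_a+\delta(\omega_i,0)/\sqrt s$ with $\omega_i$ uniform in $\{\pm1\}^s$. For any other row, $u_i=e_a$. For a column $j$ in group $g$, set

$$M^k_{ij}=u_i^\top S^ke_g.$$

Take $S^1=H$. For $k\ge2$, the first $s$ rows of $S^k$ are $\mu\xi^k$, where $\xi^k\in\{\pm1\}^{s\times r}$ has independent uniform entries. The remaining rows of $S^k$ are rows $1,\dots,r-s$ of $H$ for even $k$, and rows $s+1,\dots,r$ of $H$ for odd $k$.

The rows of $H$ are orthogonal. Condition 2 of Lemma 1 therefore holds with $J\asymp ms$ and $w\asymp m\delta^2/s$.

**The noise.** In a top row, write $M^k_{ij}=S^k_{ag}+y^k_{ig}$, where

$$y^k_{ig}=\frac{\delta}{\sqrt s}\sum_{b\le s}\omega_{ib}S^k_{bg}.$$

With independent standard normals $z^k_{ij}$, we observe

$$X^1_{ij}=H_{ag}+\Psi(y^1_{ig}+\delta z^1_{ij}),\qquad X^k_{ij}=\Psi(\mu\xi^k_{ag})+\Psi(y^k_{ig}+\mu\delta z^k_{ij})\quad(k\ge2).$$

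The other rows are noiseless. Given $(\omega,\xi)$, the entries of $X$ are independent with mean $M$.

**Admissibility.** We have $\delta^2\ell\le c_1^\alpha(r/m)^\alpha\ell\le c_1^\alpha$. By Hoeffding's inequality and a union bound, all $|y^k_{ig}|\le1/2$ with probability $0.999$. On this event the entries of $M$ lie in $[-1,1]$, and the noise has bounded $p$th moments.

Let $U$ have rows $u_i^\top$, and let $D=\operatorname{diag}\bigl((m/s)I_s,\ (m/r)I_{r-s}\bigr)$. With probability $0.999$, the matrix with rows $\omega_i$ has norm at most $C\sqrt m$. Then $U^\top U\succeq cD$, and hence

$$\sigma_r^2(M_{(1)})\ge\frac{cm}r\,\lambda_{\min}\Bigl(D^{1/2}\sum_kS^kS^{k\top}D^{1/2}\Bigr),\qquad\sigma_r^2(M_{(2)})\ge\frac{cm^2}{r^2}\,\lambda_{\min}\Bigl(\sum_kS^{k\top}S^k\Bigr).$$

Consider mode 1. If $n$ is below a large absolute constant, slice 1 alone gives $\sigma_r^2(M_{(1)})\ge cm^2n/r$.

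Otherwise, let $\xi=[\xi^2,\dots,\xi^n]$, and let $\bar H$ be the corresponding concatenation of the lower rows of $S^2,\dots,S^n$. Then $\bar H\bar H^\top=(n-1)rI/9$. Standard net bounds for sign matrices give, with probability $0.999$,

$$\|\xi\xi^\top-(n-1)rI\|+\|\xi\bar H^\top\|\le Cr\sqrt n .$$

Thus $\sum_kS^kS^{k\top}\succeq cnr\operatorname{diag}(\mu^2I_s,I_{r-s})$. In both cases,

$$\sigma_r^2(M_{(1)})\ge cm^2n\min(\mu^2/s,\ 1/r)\ge\gamma m^2n/r.$$

Now consider mode 2. If $s\le r/2$, every row of $H$ occurs as a row of at least $n/2$ of the matrices $S^k$. So $\sigma_r^2(M_{(2)})\ge cm^2n/r\ge\gamma m^2n/r$. If $r=1$, the two unfoldings have the same nonzero singular value. This proves condition 1.

**Difficulty of one bit.** Fix a top row $i$ and an index $b\le s$. Reveal all bits other than $\omega_{ib}$, and all $\xi^k_{b'g}$ with $b'\ne b$. Also reveal the two summands of each observation separately. Given $\omega_{ib}$, the data split into independent pieces: slice 1, and one piece for each pair $(k,g)$ with $k\ge2$.

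Each use of Lemma 2 below produces a factor $(1+|t|)^\kappa$, where $t$ is a normalized sum of the revealed signs. By Khintchine's inequality, these factors are bounded in $L^2$.

In slice 1, flipping $\omega_{ib}$ moves at most $m$ means, each by at most $\delta/\sqrt s$. Lemma 2 gives

$$\mathsf Ed^2\le Cm\delta^\kappa/s\le Cc_1 .$$

In piece $(k,g)$, the sign $\zeta=\xi^k_{bg}$ is still hidden. The second summands in row $i$ have a law $A_\pm$ determined by $\omega_{ib}\zeta$. All other summands have a law $B_\pm$ determined by $\zeta$. This is the setting of Lemma 3. Lemma 2 gives

$$\bigl\|d^2(A_+,A_-)\bigr\|_{L^2}\le C\,\frac mr\cdot\frac{(\mu\delta)^\kappa}s .$$

For $B_\pm$, at most $m^2/(rs)$ first summands depend on $\zeta$, and each contributes at most $2\mu^\kappa$. There are at most $m^2/r$ second summands, and each contributes at most $C(\mu\delta)^\kappa/s$ in $L^2$. Therefore

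$$\bigl\|d^2(B_+,B_-)\bigr\|_{L^2}\le C\min\left\{1,\frac{m^2\mu^\kappa}{rs}\right\}.$$

Apply Lemma 3 and Cauchy–Schwarz, and sum over the at most $nr$ pieces. Since $\mu^\kappa=C_0^{1/\alpha}\pi_s$, their total contribution to $\mathsf Ed^2$ is at most

$$C\,\frac{m\delta^\kappa}s\;n\pi_s\min\left\{1,\frac{m^2\pi_s}{rs}\right\}\le C\,\frac{m\delta^\kappa}{s\,h(s)}\le Cc_1 .$$

For small $c_1$, condition 3 holds. Lemma 1 gives $\mathcal R\ge c\delta^2\ge c\,\phi(s)^\alpha$. Together with A.2, this proves the theorem. ∎

## B. The Routine Fit and Proof of Proposition 1

Say that $\mathcal F\subset\mathbb R^N$ has *complexity* $D\ge1$ if there is a set $\mathcal E$ of at most $e^D$ unit vectors such that

$$\max_{e\in\mathcal E}|\langle e,f-f'\rangle|\ge\tfrac12\|f-f'\|_2\qquad\text{for all }f,f'\in\mathcal F.$$

Taking nets of the factors in an orthogonal decomposition gives the standard bounds. Matrices of rank at most $q$ have complexity $Cmq$, and tensors of slice rank at most $r$ have complexity $C(nr^2+mr)$.

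The set $\mathcal F$ in Algorithm 1 has complexity $C(r^2+mq)$. Indeed, a difference of two of its elements is the orthogonal sum of a matrix $P_{\hat U}AP_{\hat V}$ and a matrix of rank at most $4q$.

**Lemma 4.** *Let $x\in\mathbb R^N$ have independent coordinates, with mean $\theta$ and $\mathsf E|x_i|^p\le(1+K)^p$. If $\mathcal F$ has complexity $D$, there is an estimator $\hat f=\mathrm{Fit}(x,\mathcal F)$ with*

$$\mathsf E\|\hat f-\theta\|_2^2\le C\operatorname{dist}(\theta,\mathcal F)^2+CN^{1-\alpha}D^\alpha .$$

*Proof.* Put $a=(1+K)^pN^{1-p/2}$ and $t=(a/D)^{1/p}$. For $e\in\mathcal E$, let $T_e$ be the sum of the variables $e_ix_i$, each clipped to $[-t,t]$.

We have $\sum_i\mathsf E|e_ix_i|^p\le a$. So $T_e$ has bias at most $at^{1-p}=tD$ and variance at most $at^{2-p}=t^2D$. Bernstein's inequality and a union bound give

$$\mathsf E\max_e|T_e-\langle e,\theta\rangle|^2\le Ct^2D^2\le CN^{1-\alpha}D^\alpha .$$

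Let $\hat f$ minimize $\max_e|T_e-\langle e,f\rangle|$ over $\mathcal F$, to within an additive 1. For any $f\in\mathcal F$,

$$\|\hat f-f\|_2\le4\max_e|T_e-\langle e,f\rangle|+2\le4\max_e|T_e-\langle e,\theta\rangle|+4\|f-\theta\|_2+2 .$$

The triangle inequality completes the proof. ∎

Proposition 1 follows by taking $N=m^2n$ and $D=C(nr^2+mr)$.

## C. Proof of Theorem 2

The output is bounded and $\Phi^\alpha\ge m^{-2}$. We may therefore assume that $m$ exceeds any given constant, and discard events of probability $O(m^{-2})$. If no $s$ has $h(s)\le1$, then $\phi(r)=r/m$ and Lemma 4 proves the bound for Algorithm 1. So assume that $s$ exists.

Write $M^k=US^kV^\top$, where $U$ and $V$ have orthonormal columns. Put

$$\lambda=\frac{\gamma m^2n}r,\qquad\Gamma_1=\sum_kS^kS^{k\top}\succeq\lambda I,\qquad\Gamma_2=\sum_kS^{k\top}S^k\succeq\lambda I .$$

A block written without a slice index, such as $M_{23}$, denotes its mode-1 unfolding. In expressions of the form $C\eta$ or $C\eta^2$, the constant $C$ does not depend on $\eta$.

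### C.1. Preliminaries

**Consequences of Assumption 1.** Let $L=\ell^{5/\alpha}$. The assumption gives $\gamma\ge rL/m$ and $\gamma^{1/\alpha}\ge(rL/m)^2$. We claim that

$$\frac{mn}\lambda\le\ell^{-5},\qquad x:=\frac s{\pi_sm\sqrt n}\le\ell^{-5/2}.\tag{3}$$

The first bound is immediate. For the second, $h(s)\le1$ gives both $x^2\le s/r$ and $x^2\le r^2/(m^2\pi_s)$. If $s/r\le\ell^{-5}$, use the former. Otherwise $\pi_s\ge\gamma^{1/\alpha}/L\ge r^2L/m^2$, and we use the latter.

**The partition.** Each row of $M_{(1)}$ has squared norm at most $mn$. So each row of $U$ has squared norm at most $mn/\lambda\le\ell^{-5}$, and the same holds for $V$. Let $U_a$ and $V_a$ consist of the rows in group $a$. By the matrix Chernoff bound (Tropp 2012), except with probability $6re^{-c\ell^5}$,

$$U_a^\top U_a\succeq I/4,\qquad V_a^\top V_a\succeq I/4\qquad(a=1,2,3).\tag{4}$$

We condition on such a partition. Distinct blocks of the data are then independent.

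**Clipping.** An entry of $X[\pi]$ has squared bias at most $C\pi^\alpha$, variance at most $C\pi^{\alpha-1}$, and squared magnitude at most $\pi^{\alpha-2}$. Write

$$Y=M+B+Z,\qquad Y'=M+B'+Z',$$

where $B,B'$ are deterministic and $Z,Z'$ are centered. Put $\rho=\phi(s)=sh(s)/m$. Since $\pi_s^\alpha=s\lambda/(m^2n)$,

$$\|B\|_F^2\le C\eta^2s\lambda,\qquad\|B'\|_F^2\le C\rho^\alpha s\lambda .\tag{5}$$

The entries of $Z$ have variance at most $v$ and magnitude at most $\tau$, and those of $Z'$ have variance at most $v'$, where

$$v=\frac{C_\eta s\lambda}{m^2n\pi_s}=\frac{C_\eta\lambda x}{m\sqrt n},\qquad\tau^2=C_\eta\lambda x^2,\qquad v'=\frac{C\rho^{\alpha-1}s\lambda}{m^2n\pi_s}.\tag{6}$$

**Concentration.** In this paragraph, $Z$ denotes any one unfolded block of the centered noise. Let $A$ be a fixed matrix with at most $mn$ columns. Apply the matrix Bernstein inequality (Tropp 2012) to $ZA=\sum_{i,j}Z_{ij}e_iA_{j\cdot}$. With probability at least $1-2mne^{-u}$,

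$$\|ZA\|\le C\sqrt{uv\,(m\|A\|^2+\|A\|_F^2)}+Cu\tau\max_j\|A_{j\cdot}\|_2 .\tag{7}$$

**Lemma 5.** *Let $\|A\|\le1$ and $\operatorname{rank}A\le2m$. For large $m$, with probability $1-O(m^{-2})$,*

$$\|ZA\|^2\le\eta^2\lambda,\qquad\|\operatorname{offdiag}(ZZ^\top)\|\le\eta^2\lambda .$$

*Proof.* Take $u=6\ell$ throughout. By (7), $\|ZA\|^2\le C\ell^2(vm+\tau^2)$.

For the second bound, let $Z^*$ be an independent copy of $Z$. The decoupling inequality of de la Peña and Montgomery-Smith (1995), applied to the rows, gives

$$\mathsf P\bigl(\|\operatorname{offdiag}(ZZ^\top)\|>t\bigr)\le C\,\mathsf P\bigl(C\|\operatorname{offdiag}(ZZ^{*\top})\|>t\bigr).$$

Deleting the diagonal at most doubles the norm. By (7), $\|Z^*\|\le C(\sqrt{vmn\ell}+\tau\ell)$, and every column of $Z^*$ has norm at most $C(\sqrt{vm\ell}+\tau\ell)$. Applying (7) conditionally, with $A=Z^{*\top}$, gives

$$\|ZZ^{*\top}\|\le C\ell^2(vm\sqrt n+\tau^2).$$

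By (3) and (6), both bounds are at most $C_\eta\lambda\ell^{-1/2}$. ∎

### C.2. Step 1: Rough Subspaces

To allow for exceptional directions, we use the norm

$$[A]_s=\Bigl(\frac1s\sum_{i\le s}\sigma_i^2(A)\Bigr)^{1/2}\le\min\bigl(\|A\|,\ \|A\|_F/\sqrt s\bigr).$$

Removing the top $s-1$ singular components splits any matrix as

$$A=\bar A+A^\circ,\qquad\|\bar A\|\le[A]_s,\qquad\operatorname{rank}A^\circ\le s-1,\qquad\|A^\circ\|_F\le\sqrt s\,[A]_s .\tag{8}$$

Let $\mathbf Q=I_n\otimes Q$, which acts on an unfolded block by multiplying each slice on the right by $Q$. Let $N_0=[S^1V_2^\top Q,\dots,S^nV_2^\top Q]$, so that $M_{a2}\mathbf Q=U_aN_0$.

**Lemma 6.** *If $\eta$ is small enough, the following holds with probability $1-O(m^{-2})$. There are matrices $T$ and $N$, depending on the data only through $P$ and $Q$, such that*

$$\|T\|\le4,\quad\operatorname{rank}(TPU_2-I_r)\le s-1,\quad\sigma_r(N)\ge\sqrt\lambda/4,\quad\operatorname{rank}(N-N_0)\le s-1 .$$

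*Proof.* Let $A=M_{23}+B_{23}$, and let $\Pi$ project onto its row space, which has dimension at most $m$. Put $\tilde Y=A+Z_{23}\Pi$ and $G=\operatorname{offdiag}(Y_{23}Y_{23}^\top)$. Expanding gives $G=\tilde Y\tilde Y^\top+\Delta$, where

$$\Delta=\operatorname{offdiag}(Z_{23}Z_{23}^\top)-Z_{23}\Pi Z_{23}^\top-\operatorname{diag}\bigl(AA^\top+2A(Z_{23}\Pi)^\top\bigr).$$

The entries of $A$ are bounded by $1+K$. So Lemma 5 and (3) give $\|\Delta\|\le C\eta^2\lambda+Cmn\le C\eta^2\lambda$.

The projector $P$ removes the top $r$ eigenvectors of $G$, and $M_{23}$ has rank at most $r$. Weyl's inequalities therefore give, for every $i$,

$$\sigma_i^2\bigl((I-P)\tilde Y\bigr)\le\sigma_{r+i}^2(\tilde Y)+2\|\Delta\|,\qquad\sigma_{r+i}(\tilde Y)\le\sigma_i(B_{23})+\|Z_{23}\Pi\| .$$

Combining these with (5) and $M_{23}=\tilde Y-B_{23}-Z_{23}\Pi$, we obtain $[(I-P)M_{23}]_s\le C\eta\sqrt\lambda$. By (4), $M_{23}M_{23}^\top\succeq U_2\Gamma_1U_2^\top/4$. The same reasoning applies to $Q$, so

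$$\bigl[(I-P)U_2\Gamma_1^{1/2}\bigr]_s\le C\eta\sqrt\lambda,\qquad\bigl[(I-Q)V_2\Gamma_2^{1/2}\bigr]_s\le C\eta\sqrt\lambda .\tag{9}$$

By (4), (8) and (9), $PU_2$ differs by rank at most $s-1$ from a matrix with $\sigma_r\ge1/2-C\eta\ge1/4$. Let $T$ be the pseudoinverse of that matrix.

By (8) and (9) again, $(I-Q)V_2=D_1+D_2$ with $\|D_1\|\le C\eta$ and $\|D_2\Gamma_2^{1/2}\|_F^2\le C\eta^2s\lambda$. Hence

$$N_0=\bigl[S^k(V_2-D_1)^\top\bigr]_{k\le n}-\bigl[S^kD_2^\top\bigr]_{k\le n}.$$

The first matrix has $\sigma_r\ge(1/2-C\eta)\sqrt\lambda$. The second has Frobenius norm exactly $\|D_2\Gamma_2^{1/2}\|_F$. After removing its top $s-1$ singular components, its operator norm is at most $C\eta\sqrt\lambda$. Making this removal defines $N$. ∎

### C.3. Step 2: Refined Subspaces

**Lemma 7.** *There is an event $\mathcal G$ of probability $1-O(m^{-2})$, not involving block $(1,1)$, with the following property. For each $k$, on $\mathcal G$,*

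$$(I-P_{\hat U})M^k_{11}=R_k+\Delta_k,\qquad\operatorname{rank}R_k\le5(s-1),$$

*and $\mathsf E\bigl[\|\Delta_k\|_F^2\mathbf 1_{\mathcal G}\bigr]\le Cm^2\rho^\alpha$.*

*Proof.* Condition on blocks $(2,3)$ and $(3,2)$, and assume the conclusion of Lemma 6. By (5) and (8),

$$\|\bar B_{22}\|\le C\eta\sqrt\lambda,\qquad\|\bar B'_{12}\|^2\le C\rho^\alpha\lambda.$$

Define

$$E=(\bar B'_{12}+Z'_{12})\mathbf Q,\qquad F=TP(\bar B_{22}+Z_{22})\mathbf Q,\qquad W=PY_{22}\mathbf Q .$$

Then $Y'_{12}\mathbf Q$ differs from $U_1N+E$ by rank at most $2(s-1)$. Similarly, $TW$ differs from $N+F$ by rank at most $3(s-1)$. Since $W=W\mathbf Q$,

$$Y'_{12}W^\top T^\top=(U_1N+E)(N+F)^\top+R,\qquad\operatorname{rank}R\le5(s-1).\tag{10}$$

The columns of the left side lie in $\hat U$.

*A right inverse of $N$.* Let $\Pi$ now project onto the span of the rows of $N$ and of $\bar B'_{12}\mathbf Q$. It has rank at most $2m$ and does not depend on $Z_{22}$. By Lemma 5, $\|F\Pi\|\le C\eta\sqrt\lambda$ with probability $1-O(m^{-2})$. Let $\mathcal G$ be the intersection of this event with that of Lemma 6.

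Write $N=\Sigma\Omega$, where $\Sigma=(NN^\top)^{1/2}$ and $\Omega$ has orthonormal rows. For small $\eta$, we have $\|\Omega F^\top\Sigma^{-1}\|\le1/2$ on $\mathcal G$. We now fix $\eta$. Define

$$\Lambda=(N+F)^\top(\Sigma+\Omega F^\top)^{-1}\Sigma^{-1}=(\Omega^\top+F^\top\Sigma^{-1})(I+\Omega F^\top\Sigma^{-1})^{-1}\Sigma^{-1}.$$

Then

$$N\Lambda=I,\qquad\|\Pi\Lambda\|^2\le\frac C\lambda,\qquad\|\Lambda\|^2\le\frac C\lambda\Bigl(1+\frac{\|F\|^2}\lambda\Bigr).\tag{11}$$

Multiply (10) on the left by $I-P_{\hat U}$, and on the right by $(\Sigma+\Omega F^\top)^{-1}\Sigma^{-1}S^kV_1^\top$. This gives the required decomposition, with $\|\Delta_k\|_F\le\|E\Lambda S^k\|_F$. Note that $\|S^k\|_F=\|M^k\|_F\le m$.

*Bias.* Since $\bar B'_{12}\mathbf Q=\bar B'_{12}\mathbf Q\Pi$, (11) gives

$$\|\bar B'_{12}\mathbf Q\Lambda S^k\|_F^2\le Cm^2\rho^\alpha .$$

*Variance.* For independent positive semidefinite matrices $A_k$ of order at most $m$, Tropp (2016) shows that

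$$\mathsf E\Bigl\|\sum_kA_k\Bigr\|\le2\Bigl\|\sum_k\mathsf EA_k\Bigr\|+C\log m\cdot\mathsf E\max_k\|A_k\| .$$

Take $A_k=PZ^k_{22}QZ^{k\top}_{22}P$. Then $\mathsf EA_k\preceq vrI$, because $\operatorname{tr}Q=r$. Integrating (7) gives $\mathsf E\max_k\|A_k\|\le C(vm\ell+\tau^2\ell^2)$. By (3) and (6),

$$\mathsf E\|F\|^2\le C\lambda+Cvnr\le C\lambda\Bigl(1+\frac{rs}{m^2\pi_s}\Bigr).$$

The block $Z'_{12}$ is independent of $\mathbf Q$, $\Lambda$ and $\mathcal G$. Therefore

$$\mathsf E\bigl[\|Z'_{12}\mathbf Q\Lambda S^k\|_F^2\mathbf 1_{\mathcal G}\bigr]\le v'm^3\,\mathsf E\bigl[\|\Lambda\|^2\mathbf 1_{\mathcal G}\bigr]\le Cm^2\rho^{\alpha-1}\frac s{mn\pi_s}\Bigl(1+\frac{rs}{m^2\pi_s}\Bigr)=Cm^2\rho^\alpha .$$

Adding the bias and variance bounds proves the lemma. ∎

### C.4. Final Steps

Apply Lemma 7 and its transpose to the identity

$$M^k_{11}-P_{\hat U}M^k_{11}P_{\hat V}=(I-P_{\hat U})M^k_{11}+P_{\hat U}M^k_{11}(I-P_{\hat V}).$$

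Outside an event of probability $O(m^{-2})$, the left side is a matrix of rank at most $q$ plus a remainder. The remainder has expected squared Frobenius norm at most $Cm^2\rho^\alpha$.

The set $\mathcal F$ is independent of block $(1,1)$, so Lemma 4 applies conditionally. Summing over the nine blocks gives

$$\mathrm{SMSE}\le C\phi(s)^\alpha+C\Bigl(\frac{r^2}{m^2}+\frac{s-1}m\Bigr)^\alpha .$$

If $s>1$, minimality of $s$ gives $(s-1)/m=\phi(s-1)$. The right side is therefore at most $C\Phi^\alpha$.

**The polynomial-time version.** Write the clipped block as $M^k_{11}+B''+Z''$. Then

$$\|B''\|_F^2\le Cm^2\pi^\alpha,\qquad\mathsf E\|P_{\hat U}Z''P_{\hat V}\|_F^2\le Cr^2\pi^{\alpha-1}\le Cm^2\pi^\alpha .$$

A matrix of order at most $m$, with independent centered entries of variance at most $v_0$ and magnitude at most $\tau_0$, has expected squared norm at most $C(v_0m+\tau_0^2\log m)$ (Bandeira and van Handel 2016). So

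$$q\,\mathsf E\|Z''\|^2\le Cq\bigl(m\pi^{\alpha-1}+\ell\pi^{\alpha-2}\bigr)\le Cm^2\pi^\alpha.$$

If $R$ has rank at most $q$ and $\hat R$ is a best rank-$q$ approximation of $R+\Delta+E$, the least-squares inequality gives

$$\|\hat R-R\|_F\le2\|\Delta\|_F+2\sqrt{2q}\,\|E\|.$$

Apply this with $E=Z''-P_{\hat U}Z''P_{\hat V}$, and with $\Delta$ collecting the bias and the remainder above. We obtain $\mathrm{SMSE}\le C(\Phi^\alpha+\pi^\alpha)$. The argument also covers the case in which no $s$ exists, where the remainder is zero.

In all cases $q/m\le10\Phi$. Hence $\pi\le C\ell\Phi$, and $\pi\le C\Phi$ unless $0<q<\ell$. ∎

## D. Proof of Corollary 1

Let $t=r/(\gamma n^\alpha)$, so that $1/(n\pi_s)=(t/s)^{1/\alpha}$. Dropping the second term of $h$ replaces $\phi(s)$ by the smaller quantity

$$\phi_1(s)=\frac sm\min\bigl\{1,(t/s)^{1/\alpha}\bigr\}.$$

This increases for $s\le t$ and is nonincreasing for $s\ge t$. Hence $\max_s\phi_1(s)\asymp m^{-1}\min\{r,t,t^{1/\alpha}\}$, and Theorem 1 gives the lower bound in (2).

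For the upper bound, any $s<r^2/m$ has $\phi(s)\le r^2/m^2$. So suppose $s\ge r^2/m$.

- If $p\ge3/2$, then $\alpha\ge2/3$. Since $\gamma\ge r/m$, we have $\pi_s\ge(s/m)^{3/2}\ge rs/m^2$. Thus $\phi(s)\le2\phi_1(s)$.
- If $p\ge6/5$, then $\alpha\ge1/3$, and $\pi_s\ge\gamma^{1/\alpha}(s/r)^3\ge\gamma^{1/\alpha}rs/m^2$. Thus $\phi(s)\le(1+\gamma^{-1/\alpha})\phi_1(s)$.

In both cases, Theorem 2 gives the upper bound in (2). ∎
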